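# The Price of Consensus in Bayesian Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much worse a sensor network can do by running the Bayesian consensus filter than by not communicating at all. Performance is the cumulative Kullback–Leibler loss with which the agents forecast their own measurements, averaged over the network. For a Markov target with known dynamics, a correct common prior, and positive bounded likelihoods, we determine the worst-case ratio of the two losses on every fixed strongly connected network, for any number of consensus loops. Consider $m$ identical sensors on a balanced network. Under the linear opinion pool the ratio is $1$, whatever the dependence between simultaneous measurements. Under the logarithmic opinion pool it is $2-1/m$ for independent additive Gaussian noise, $m$ for general independent noise, and infinite for general dependent noise. For heterogeneous independent sensors it is $m$ under both pools. No mixing assumption is made on the target. On a complete graph with identical sensors, the linear pool is the only power-mean pool with ratio $1$.

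## I. Introduction

By the *price of consensus* we mean the largest factor by which pooling beliefs can increase the loss of a group of tracking agents, compared with letting each agent run its own Bayesian filter. A price of $1$ guarantees that cooperation is harmless.

In the Bayesian consensus filter (BCF) of Bandyopadhyay and Chung [1], each agent predicts, updates with its own measurement, and pools its posterior with those of its neighbors. The pooled distribution is the starting point of the next step. That paper compares the linear opinion pool (LinOP) with the logarithmic opinion pool (LogOP), recommends the LogOP, and shows it outperforming stand-alone filters in a debris-tracking simulation. It is natural to ask whether the stand-alone filters can ever win, and by how much. Under either pool, a single fusion step has log-loss at most the average log-loss of its inputs. This does not answer the question, because after the first step the inputs are no longer the stand-alone posteriors.

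Existing guarantees address other comparisons. For linear systems, the LogOP reduces to covariance intersection [2], and Battistelli and Chisci [3] prove bounded mean-square error for any number of consensus loops. The LogOP has also been proposed for non-Gaussian fusion under unknown dependence [4]. A later filter [5] approximates the centralized likelihood when the likelihoods vary slowly. The closest result for nonlinear dynamics is that of Kayaalp et al. [6], who bound the divergence from the *centralized* filter for a family of algorithms containing the BCF. Their bound needs a finite state space, bounded log-likelihoods, and a Dobrushin coefficient below one, and it diverges as that coefficient tends to one.

The *social learning* literature treats a target that does not move. Both pools then learn an identifiable state [7], [8], and the LogOP does so faster [9]. Single fusion steps are compared in [10], [11]. We know of no earlier determination of the worst case relative to stand-alone filtering.

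### A. Paper Contributions and Organization

The first contribution is a set of upper bounds on the loss of the BCF, given in Section III. They hold at every horizon under Assumptions 1–4, and they allow time-varying and disconnected networks. The Gaussian bound rests on a comparison between a tempered likelihood and mutual information (Lemma 3), proved in the Appendix.

The second contribution, in Section IV, is that these bounds are sharp on every fixed strongly connected (SC) network. The results are collected in Table I. Here $\pi$ is the stationary distribution of the weight matrix and $C$ is the correlation matrix of the agents' noises. On a balanced network with independent noises, $\pi^\top C\pi=\pi_{\min}=1/m$.

**Table I. The price of consensus**

| | Sensors | LinOP | LogOP |
|---|---|---|---|
| 1 | Identical, additive jointly Gaussian noise | $1$ | $2-\pi^\top C\pi$ |
| 2 | Identical, independent | $1$ | $m$ |
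| 3 | Identical, any dependence | $1$ | $\infty$ |
| 4 | Heterogeneous, independent | $1/\pi_{\min}$ | $1/\pi_{\min}$ |
| 5 | Heterogeneous, any dependence | $1/\pi_{\min}$ | $\infty$ |

Section IV also treats power-mean pools on the complete graph. Section V works through a three-state example.

### B. Notation

Subscripts $k=1,\dots,T$ index time, and superscripts $j,\ell=1,\dots,m$ index agents, with $m\ge2$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler (KL) divergence, $I(\cdot\,;\cdot)$ for mutual information, and $|\cdot|$ for the Euclidean norm or the size of a set. The all-ones vector is $\mathbf 1$, and $W$ is a standard Gaussian vector independent of everything else. Standard facts about $D$ and $I$ can be found in [12].

## II. Preliminaries

Four assumptions are in force throughout.

**Assumption 1.** The target $x_0,x_1,\dots$ is a Markov chain on a standard Borel space $\mathcal X$. It has initial density $p_0$ and transition densities $p_k(x|x')$ with respect to a $\sigma$-finite measure $\mu$. The law of the path $\mathbf x=x_{1:T}$ is denoted by $\nu$. □

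**Assumption 2.** Given the path, the arrays $z_k=(z_k^1,\dots,z_k^m)$ are independent over time, and the law of $z_k$ depends only on $x_k$. Each $z_k^j$ has a bounded, strictly positive density $g_k^j(\cdot|x_k)$. □

**Assumption 3.** Every agent knows the dynamics and its own likelihood, and starts from $p_0$. Agents exchange beliefs without error and do not exchange measurements. □

**Assumption 4.** The weight matrices $P_k$ are deterministic and row stochastic. They have a common stationary distribution $\pi$, with $\pi_{\min}=\min_j\pi_j>0$. □

Assumption 4 covers every fixed SC digraph. It also covers every sequence of balanced digraphs, for which $\pi=\mathbf 1/m$.

The sensors are *identical* if $g_k^j$ does not depend on $j$. They are *independent* if $z_k^1,\dots,z_k^m$ are independent given $x_k$.

### A. Bayesian Consensus Filter

Let $(\mathcal K_kf)(x)=\int p_k(x|x')f(x')\,d\mu(x')$ and $\mathcal F_0^j=p_0$. At time $k$, agent $j$ forms a prediction, a forecast of its measurement, and a posterior:
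$$
q_k^j=\mathcal K_k\mathcal F_{k-1}^j,\qquad
c_k^j(z)=\int g_k^j(z|x)\,q_k^j(x)\,d\mu(x),\qquad
u_k^j=\frac{g_k^j(z_k^j|\cdot)\,q_k^j}{c_k^j(z_k^j)}. \tag{1}
$$
For either pool, $n_{\rm loop}$ consensus loops with $P_k$ amount to one loop with $A_k=P_k^{n_{\rm loop}}$:
$$
\text{LinOP: }\ \mathcal F_k^j=\sum_\ell A_k[j,\ell]\,u_k^\ell,\qquad
\text{LogOP: }\ \mathcal F_k^j\propto\prod_\ell (u_k^\ell)^{A_k[j,\ell]}. \tag{2}
$$
The LogOP normalizing constant is positive, because positive likelihoods give all agents the same support. It is at most $1$ by the arithmetic–geometric mean inequality.

Taking $A_k$ to be the identity gives the *stand-alone* filters. We call the case $A_k=\mathbf 1\pi^\top$ *exact consensus*.

### B. Problem Statement

**Definition 1** *(Forecast loss).* The loss of the network is
$$
R=\sum_{k=1}^T\sum_{j=1}^m\pi_j\,\mathbb E\,D\big(g_k^j(\cdot|x_k)\,\|\,c_k^j\big)=\sum_{k,j}\pi_j\,\mathbb E\,Y_k^j,
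\qquad Y_k^j=\ln\frac{g_k^j(z_k^j|x_k)}{c_k^j(z_k^j)}. \tag{3}
$$
Its values for the three algorithms are $R_{\rm Lin}$, $R_{\rm Log}$ and $R_{\rm alone}$. □

This is the usual loss of sequential prediction [13]: the excess log-loss over a forecaster who knows the state. Corollary 5 relates it to mean-square error. Since $\mathbb E\,e^{-Y_k^j}=1$, the negative part of $Y_k^j$ is integrable, so these expectations can be added even when some are infinite.

For a stand-alone filter, $c_k^j$ is the true conditional density of $z_k^j$ given $z_{1:k-1}^j$. The chain rule therefore gives
$$
R_{\rm alone}=\sum_j\pi_jI^j,\qquad I^j=I(\mathbf x;z_{1:T}^j). \tag{4}
$$

**Definition 2** *(Price of consensus).* Fix a network, a number of loops, a pool, and a class of sensors. The price is the supremum of $R/R_{\rm alone}$ over all targets, all sensors in the class, and all horizons for which $0<R_{\rm alone}<\infty$. □

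All the algorithms have the same loss when $T=1$, so every price is at least $1$.

## III. Bounding the Loss of the Opinion Pools

The $\pi$-weighted sum of log-beliefs is a standard tool for static targets [7], [8], and products of weight and likelihood matrices are used to study the LinOP in [9]. We apply related ideas to the whole path of the target.

### A. Loss under the Linear Opinion Pool

A *route* is a sequence of agents $\lambda=(\lambda_1,\dots,\lambda_T)$. It collects one measurement at each step, namely $z^\lambda=(z_k^{\lambda_k})_{k\le T}$. Give it the weight
$$
\omega(\lambda)=\pi_{\lambda_T}\prod_{k=1}^{T-1}A_k[\lambda_{k+1},\lambda_k].
$$
By Assumption 4, $\omega$ is a probability distribution under which every $\lambda_k$ has law $\pi$.

**Theorem 1** *(Loss of the LinOP).* Under Assumptions 1–4,
$$
R_{\rm Lin}\le\sum_\lambda\omega(\lambda)\,I(\mathbf x;z^\lambda)\le\sum_jI^j .
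$$
For identical sensors, independent or not, $R_{\rm Lin}\le R_{\rm alone}$.

*Proof.* Fix the measurements and put $g_\lambda(\mathbf x')=\prod_kg_k^{\lambda_k}(z_k^{\lambda_k}|x_k')$. Expand $\sum_j\pi_ju_T^j$ by repeated use of (1) and (2), and integrate over the final state. This gives
$$
1=\sum_\lambda\omega(\lambda)\,\frac{\int g_\lambda\,d\nu}{\prod_kc_k^{\lambda_k}(z_k^{\lambda_k})}.
$$
Taking logarithms and applying Jensen's inequality,
$$
\sum_{k,j}\pi_j\ln c_k^j(z_k^j)\ge\sum_\lambda\omega(\lambda)\ln\int g_\lambda\,d\nu .
$$
Since each $\lambda_k$ has law $\pi$, it follows that
$$
\sum_{k,j}\pi_jY_k^j\le\sum_\lambda\omega(\lambda)\ln\frac{g_\lambda(\mathbf x)}{\int g_\lambda\,d\nu}.
$$
A route never uses two simultaneous measurements, so $g_\lambda(\mathbf x)$ is the true density of $z^\lambda$ given $\mathbf x$. Taking expectations proves the first inequality.

For the second, split $z^\lambda$ into the $m$ groups $(z_k^j)_{k:\lambda_k=j}$. These are independent given $\mathbf x$, so their joint information about $\mathbf x$ is at most the sum of their separate informations. The $j$th group carries at most $I^j$.

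For identical sensors, $(\mathbf x,z^\lambda)$ has the same law as $(\mathbf x,z^1_{1:T})$. Hence $I(\mathbf x;z^\lambda)=R_{\rm alone}$ for every route. ∎

### B. Loss under the Logarithmic Opinion Pool

For the LogOP, the routes are replaced by one tempered likelihood,
$$
g_\pi(\mathbf x')=\prod_{k,j}g_k^j(z_k^j|x_k')^{\pi_j}.
$$

**Theorem 2** *(Loss of the LogOP).* Under Assumptions 1–4,
$$
R_{\rm Log}\le\mathbb E\ln\frac{g_\pi(\mathbf x)}{\int g_\pi\,d\nu}. \tag{5}
$$
For independent sensors, $R_{\rm Log}\le\sum_jI^j$.

*Proof.* Let $G_k=\prod_j(\mathcal F_k^j)^{\pi_j}$, so that $G_0=p_0$ and $\int G_T\,d\mu\le1$. The normalizing constants in (2) are at most $1$, and $\pi^\top A_k=\pi^\top$. Hence $G_k\ge\prod_j(u_k^j)^{\pi_j}$. Hölder's inequality gives $\prod_j(q_k^j)^{\pi_j}\ge\mathcal K_kG_{k-1}$. Together these yield
$$
G_k\ge\prod_j\left(\frac{g_k^j(z_k^j|\cdot)}{c_k^j(z_k^j)}\right)^{\pi_j}\mathcal K_kG_{k-1}.
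$$
Iterating and integrating, we obtain $\prod_{k,j}c_k^j(z_k^j)^{\pi_j}\ge\int g_\pi\,d\nu$. Substitution in (3) proves (5).

The ratio in (5) has mean $1$ when the path and the measurements are drawn independently from their marginal laws. By the Donsker–Varadhan inequality, the right side of (5) is therefore at most $I(\mathbf x;z_{1:T})$. For independent sensors this is at most $\sum_jI^j$. ∎

### C. Gaussian Sensors

For identical independent sensors, Theorem 2 bounds the price by $m$. Gaussian noise allows a bound that stays below $2$ as the network grows. Let
$$
z_k^j=h_k(x_k)+w_k^j,\qquad \mathbb E\,w_k^j(w_k^\ell)^\top=C_{j\ell}\,\mathbf I_d. \tag{6}
$$
Here $h_k:\mathcal X\to\mathbb R^d$ is any measurable map and $C$ is a correlation matrix. The noises are centered, jointly Gaussian, independent over time, and independent of the target.

For a random vector $H\in\mathbb R^n$ with law $Q$, and for $t\in[0,1]$, define
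$$
\Psi_t(Q)=-\mathbb E\ln\int\exp\Big(-\tfrac12|y-H|^2+\sqrt t\,\langle y-H,W\rangle\Big)\,dQ(y). \tag{7}
$$
The integral is at most $e^{t|W|^2/2}$, so $\Psi_t$ is well defined in $(-\infty,\infty]$. It describes an estimator that expects noise of variance $1$ and receives noise of variance $t$.

We have $\Psi_1(Q)=I(H;H+W)$. For $0<t<1$, $\Psi_t$ is a generalized mutual information of mismatched decoding [14], and $\Psi_0$ is the upper bound on mutual information used by Haussler and Opper [15]. We need a bound in the opposite direction.

**Lemma 3** *(Tempered Gaussian likelihood).* For every $n$, every law $Q$ on $\mathbb R^n$, and every $t\in[0,1]$,
$$
\Psi_t(Q)\le(2-t)\,\Psi_1(Q).
$$

*Proof.* See the Appendix. ∎

**Theorem 4** *(Loss of the LogOP with Gaussian sensors).* Under Assumptions 1–4 and (6),
$$
R_{\rm Log}\le(2-\pi^\top C\pi)\,R_{\rm alone}.
$$

*Proof.* Let $Q$ be the law of $H=(h_1(x_1),\dots,h_T(x_T))$, and put $t=\pi^\top C\pi\in[0,1]$. The averaged noise $\bar w=(\sum_j\pi_jw_k^j)_{k\le T}$ has the law of $\sqrt t\,W$. If a path $\mathbf x'$ produces the signal $y$, then
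$$
\ln\frac{g_\pi(\mathbf x')}{g_\pi(\mathbf x)}=-\tfrac12|y-H|^2+\langle y-H,\bar w\rangle .
$$
So (5) reads $R_{\rm Log}\le\Psi_t(Q)$, while (4) reads $R_{\rm alone}=\Psi_1(Q)$. Lemma 3 completes the proof. ∎

These bounds also control the mean-square prediction error
$$
\mathcal E=\sum_{k,j}\pi_j\,\mathbb E\,|h_k(x_k)-\hat h_k^j|^2,\qquad \hat h_k^j=\int h_k\,q_k^j\,d\mu .
$$

**Corollary 5** *(Mean-square error).* In the setting of Theorem 4, suppose that the range of each $h_k$ has diameter at most $2\delta$. Then
$$
\mathcal E_{\rm Lin}\le(1+\delta^2)\,\mathcal E_{\rm alone},\qquad
\mathcal E_{\rm Log}\le(1+\delta^2)(2-\pi^\top C\pi)\,\mathcal E_{\rm alone}.
$$

*Proof.* Drop the indices. Hoeffding's lemma gives, for every vector $v$,
$$
\ln\int e^{\langle v,z\rangle}c(z)\,dz\le\langle v,\hat h\rangle+\tfrac12(1+\delta^2)|v|^2 .
$$
Applying the Donsker–Varadhan inequality and optimizing over $v$ gives $D(\mathcal N(h,\mathbf I_d)\|c)\ge|h-\hat h|^2/(2+2\delta^2)$. Hence all three algorithms satisfy
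$$
\mathcal E\le2(1+\delta^2)R. \tag{8}
$$
For a stand-alone filter, $c$ is the true conditional density, so its expected log-loss is at most that of $\mathcal N(\hat h,\mathbf I_d)$. Thus $R_{\rm alone}\le\mathcal E_{\rm alone}/2$. Now apply Theorems 1 and 4. ∎

When (6) comes from sampling a bounded signal in white noise, $\delta^2$ is proportional to the sampling interval. The factor $1+\delta^2$ then tends to $1$ under fast sampling.

## IV. Main Result: The Price of Consensus

We now fix a primitive matrix $P_k=P$, such as the weight matrix of an SC digraph with positive self-weights, and any $n_{\rm loop}\ge1$. The first lemma shows that lower bounds need only be proved under exact consensus.

**Lemma 6** *(Reduction to exact consensus).* Consider a finite-state model in one of the classes of Table I. For either pool, its ratio $R/R_{\rm alone}$ under exact consensus is a lower bound on the price of that class for $(P,n_{\rm loop})$.

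*Proof.* After each step, insert $B-1$ idle steps. During these the target stays still, and the agents have a common likelihood that does not depend on the state. In (6), take $h_k=0$. The new model can thus be kept in the same class.

Idle steps have zero loss, so $R_{\rm alone}$ is unchanged. The effective weight matrix becomes $P^{Bn_{\rm loop}}$, which tends to $\mathbf 1\pi^\top$ as $B\to\infty$. For fixed measurements, the beliefs depend continuously on this matrix. Each term of (3) is the expectation of the nonnegative variable $Y_k^j+e^{-Y_k^j}-1$, so Fatou's lemma gives the claim. ∎

### A. Decoy Models

In a *decoy model*, $\mathcal X=\mathcal Y\cup\{b\}$, where $\mathcal Y$ is finite and $b\notin\mathcal Y$. With probability $1/2$ the target stays at the decoy $b$ forever. Otherwise it is *moving*, and is redrawn uniformly from $\mathcal Y$ at each step. The sensors are time-invariant.

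Let $y$ be uniform on $\mathcal Y$, and let $z$ be one measurement array generated by $y$. Write $g_\pi(z|x)=\prod_jg^j(z^j|x)^{\pi_j}$ and define
$$
\iota=\sum_j\pi_jI(y;z^j),\qquad
\kappa=\sum_j\pi_j\,\mathbb E\,D\big(g^j(\cdot|y)\|g^j(\cdot|b)\big),\qquad
J=\mathbb E\ln\frac{g_\pi(z|y)}{|\mathcal Y|^{-1}\sum_{y'\in\mathcal Y}g_\pi(z|y')}.
$$
When the target is moving, $\iota$ is the loss per step of the correct hypothesis and $\kappa$ is that of the decoy. The LogOP charges the correct hypothesis $J$ instead of $\iota$, and so it can prefer the decoy.

**Lemma 7** *(Capture by a decoy).*

(i) If $\iota>0$ and $\kappa<J$, then under exact consensus $\liminf_{T\to\infty}R_{\rm Log}/R_{\rm alone}\ge\kappa/\iota$.

(ii) Suppose that sensors with finite alphabets are specified on $\mathcal Y$ only, with zero likelihoods allowed, and that $J>\iota>0$. If they meet the description in one of rows 2–5 of Table I, then the LogOP price of that row is at least $J/\iota$.

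*Proof.* (i) All agents have the same prediction. It puts some mass $\theta_k$ on $b$ and spreads the rest uniformly over $\mathcal Y$. By (1) and (2),
$$
\ln\frac{\theta_{k+1}}{1-\theta_{k+1}}=\ln\frac{\theta_k}{1-\theta_k}+\ln\frac{g_\pi(z_k|b)}{|\mathcal Y|^{-1}\sum_{y'}g_\pi(z_k|y')}.
$$
Condition on the target moving. The increments are then i.i.d. with mean $J-\kappa>0$, so $\theta_k\to1$ almost surely. Also $x_k$ is independent of $\theta_k$. By Fatou's lemma and lower semicontinuity of $D$, the conditional loss at step $k$ has lower limit at least $\kappa$. The conditional loss of a target at $b$ is nonnegative. Hence $\liminf R_{\rm Log}/T\ge\kappa/2$.

On the other hand, conditioning in (4) on whether the target is moving gives
$$
R_{\rm alone}\le\ln2+T\iota/2. \tag{9}
$$

(ii) Independently replace each measurement by a uniform symbol with probability $\varepsilon$. This makes the likelihoods positive, and it preserves both identity and independence of the sensors. As $\varepsilon\to0$, both $\iota$ and $J$ tend to their original values, because the newly possible outcomes contribute $O(\varepsilon\ln(1/\varepsilon))$.

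Let $\bar g^j$ be the marginal law of $z^j$. Then
$$
\kappa=\iota+\sum_j\pi_jD\big(\bar g^j\|g^j(\cdot|b)\big).
$$
By choosing positive likelihoods $g^j(\cdot|b)$, identical if the sensors are, we can give $\kappa$ any value in $[\iota,\infty)$. Take the measurements at $b$ to be independent, let $\kappa\uparrow J$, and apply (i) and Lemma 6. ∎

### B. The Exact Price

**Theorem 8** *(Price of consensus on SC digraphs).* Under Assumptions 1–4, for every fixed primitive $P$ and every $n_{\rm loop}\ge1$, the prices are those of Table I. Row 1 refers to the model (6) with a fixed correlation matrix $C$.

*Proof.* We have $\sum_jI^j\le R_{\rm alone}/\pi_{\min}$ in general, and $\sum_jI^j=mR_{\rm alone}$ for identical sensors. Theorems 1, 2 and 4 therefore give all the upper bounds. The entries equal to $1$ are attained at $T=1$. Row 5 contains rows 3 and 4, so four constructions cover the remaining entries.

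*LogOP, row 1.* Put $t=\pi^\top C\pi$. We may assume $t<1$. Take a decoy model with $h(x)=x$ and
$$
\mathcal Y=\{-a,a\},\qquad b=a\sqrt{1-t-2a^2},
$$
where $a>0$ is small. The average $\bar z=\sum_j\pi_jz^j$ equals $y$ plus independent Gaussian noise of variance $t$. Since $\ln\cosh v\le v^2/2$,
$$
J=\mathbb E\,[\,y\bar z-\ln\cosh(a\bar z)\,]\ge\tfrac12a^2(2-t-a^2). \tag{10}
$$
Moreover $0<\iota\le a^2/2$, and
$$
\kappa=\tfrac12(a^2+b^2)=\tfrac12a^2(2-t-2a^2)<J .
$$
By Lemmas 6 and 7(i), the price is at least $2-t-2a^2$. Let $a\to0$.

*LogOP, rows 2 and 4.* Let $|\mathcal Y|=2$ and choose a nonempty set $S$ of agents. Each agent in $S$ independently reports $y$ with probability $p$, and reports a missed detection otherwise. The other agents have one-letter alphabets. Writing $\pi(S)=\sum_{j\in S}\pi_j$, we find
$$
\iota=\pi(S)\,p\ln2,\qquad J=\big(1-(1-p)^{|S|}\big)\ln2 .
$$
Thus $J/\iota\to|S|/\pi(S)$ as $p\to0$. Apply Lemma 7(ii). Taking all agents gives $m$, and taking one agent of least weight gives $1/\pi_{\min}$.

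*LogOP, row 3.* Let $|\mathcal Y|=2n+1$. Given $y$, split the other states uniformly at random into two sets $U,U'$ of size $n$. Agent 1 reports $U\cup\{y\}$, and all other agents report $U'\cup\{y\}$. Each report is uniform among the $(n+1)$-element sets containing $y$, so the sensors are identical. Only $y$ lies in every report. Therefore
$$
\iota=\ln\frac{2n+1}{n+1}<\ln2,\qquad J=\ln(2n+1).
$$
Apply Lemma 7(ii) and let $n\to\infty$.

*LinOP, row 4.* Let the target be a static state $x$, uniform on $\{1,\dots,N\}$. An agent $j$ of weight $\pi_{\min}$ reports at each step a uniformly random state different from $x$. The other agents have one-letter alphabets.

Under exact consensus, let $q_k$ be the common prediction and put $s_k=q_k(z_k^j)$. One step multiplies the mass of the reported state by $1-\pi_{\min}$, and every other mass by $1+\pi_{\min}s_k/(1-s_k)$. So $x$ always has the largest mass. Every other state is reported infinitely often, so $q_k(x)\to1$ almost surely. The loss variable is $Y_k^j=-\ln(1-s_k)\ge s_k$.

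Fix $\xi\in(1/N,1)$, and let $\tau$ be the first time at which $q_\tau(x)\ge\xi$. For $k<\tau$ we have $s_k\le q_k(x)<\xi$. Since $q_1(x)=1/N$,
$$
\ln(N\xi)\le\sum_{k<\tau}\ln\Big(1+\frac{\pi_{\min}s_k}{1-s_k}\Big)\le\frac{\pi_{\min}}{1-\xi}\sum_{k\ge1}Y_k^j .
$$
By monotone convergence, $\lim_{T\to\infty}R_{\rm Lin}\ge(1-\xi)\ln(N\xi)$. In contrast, $R_{\rm alone}\le\pi_{\min}\ln N$ for all $T$.

To satisfy Assumption 2, replace the report by a uniform symbol with probability $\varepsilon$. The bound on $R_{\rm alone}$ remains valid. For fixed $T$, lower semicontinuity of $D$ shows that $R_{\rm Lin}$ is lower semicontinuous at $\varepsilon=0$. Apply Lemma 6, and let $\varepsilon\to0$, $T\to\infty$, $N\to\infty$ and $\xi\to0$, in that order. ∎

**Remark 1.** The same prices hold for long-run average losses. If the target is restarted independently every $T$ steps, all predictions restart with it, and the ratio for one period is repeated forever. □

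### C. Power-Mean Pools

The two pools belong to the family of power-mean, or Hölder, pools [11]. These are instances of the quasi-linear pools discussed in [1]. For $\rho\in\mathbb R$, let $M_\rho(v^\ell)=(\sum_\ell\pi_\ell(v^\ell)^\rho)^{1/\rho}$, with the geometric mean at $\rho=0$. On the complete graph, the pool is $\mathcal F_k\propto M_\rho(u_k^\ell)$.

**Proposition 9** *(Uniqueness of the LinOP).* On the complete graph with identical independent sensors, the price of the power-mean pool is $1$ for $\rho=1$, greater than $1$ for $\rho<1$, and infinite for $\rho>1$.

*Proof.* The case $\rho=1$ is Theorem 1. Otherwise, take a decoy model with $y,z^\ell\in\{-1,1\}$ and
$$
g(z|y)=(2+yz)/4,\qquad g(z|b)=(1+\eta z)/2,\qquad 0<\eta\le1/2 .
$$
If $c$ is the common forecast, one step multiplies the odds of $\mathcal Y$ against $b$ by
$$
\frac{\frac12\sum_yM_\rho\big(g(z^\ell|y)/c(z^\ell)\big)}{M_\rho\big(g(z^\ell|b)/c(z^\ell)\big)}.
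$$
As $\eta\to0$, this factor tends to $L(z)=\frac12\sum_yM_\rho(1+yz^\ell/2)$, uniformly in the current belief. If all reports agree, then $L=1$. If they do not, the strict power-mean inequality gives $L<1$ for $\rho<1$ and $L>1$ for $\rho>1$. In every state, the reports disagree with probability at least $3/8$. Fix $\eta$ small enough that the uniform error in the log-factor is less than $3/8$ of the smallest nonzero value of $|\ln L|$.

Suppose $\rho<1$. When the target is moving, the strong law of large numbers shows that the belief converges to $b$. As in Lemma 7(i), the price is at least $\kappa/\iota$, which exceeds $1$ because $\eta\ne0$.

Suppose $\rho>1$, and change the prior probability of moving to $\alpha$. When the target is at $b$, the mass of $b$ now tends to $0$. With $\bar g$ the uniform law on $\{-1,1\}$,
$$
\liminf_{T\to\infty}R/T\ge(1-\alpha)\,D\big(g(\cdot|b)\|\bar g\big)>0,\qquad R_{\rm alone}\le\ln2+\alpha T\iota .
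$$
Let $T\to\infty$ and then $\alpha\to0$. ∎

## V. Numerical Example

Take $m=33$ agents, the number of stations in [1], with equal weights and exact consensus. Each measures a scalar target in independent standard Gaussian noise. With probability $1/2$ the target rests at $b=0.19$. Otherwise it is redrawn from $\{-0.2,\,0.2\}$ at each step. All values below follow from the preceding formulas, without simulation.

Here $\iota\le0.02$ and $\kappa=0.03805$, while (10) gives $J>0.0385$. So when the target is moving, the LogOP network becomes certain that it is at rest. Lemma 7(i) and Theorems 1 and 4 give, for all large $T$,
$$
1.90\le R_{\rm Log}/R_{\rm alone}\le1.97,\qquad R_{\rm Lin}/R_{\rm alone}\le1 .
$$

For a moving target, the mean-square prediction error of the LogOP tends to $0.2^2+0.19^2=0.0761$ per step. Combining this with (8) and (9), with $\delta=0.2$, gives $\mathcal E_{\rm Log}\ge1.82\,\mathcal E_{\rm alone}$ for large $T$. Corollary 5 gives $\mathcal E_{\rm Lin}\le1.04\,\mathcal E_{\rm alone}$.

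In general, the same computation for the row 1 construction gives
$$
\liminf_{T\to\infty}\frac{\mathcal E_{\rm Log}}{\mathcal E_{\rm alone}}\ge\frac{2-t-2a^2}{1+a^2},
$$
with $\delta=a$. Thus the constant $2-\pi^\top C\pi$ is also sharp for mean-square error under exact consensus as $\delta\to0$.

## VI. Conclusion

We determined the worst-case forecast loss of the Bayesian consensus filter relative to stand-alone filtering. On a fixed SC network it depends on the weights only through their stationary distribution, and additional consensus loops do not reduce it. For identical sensors, the LinOP never increases the loss. The LogOP increases it by at most a factor of two under additive jointly Gaussian noise, but can increase it without bound under general dependent noise.

These are worst-case statements about a network average, and they concern the measured quantities. They are compatible with the faster learning of the LogOP for static targets [9] and with the simulation in [1]. Measurement exchange and the hierarchical filter of [1] are not covered by our assumptions.

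## Appendix: Proof of Lemma 3

We use the following result.

**Theorem** (Chen [16, Theorem 1]). *Let $f:\mathbb R^n\to\mathbb R$ be convex, with $\mathbb E\,e^{\alpha f(W)}<\infty$ for all $\alpha>0$. Then $\alpha\mapsto\alpha^{-1}\ln\mathbb E\,e^{\alpha f(W)}$ is convex on $(0,\infty)$.*

We first treat symmetric laws. We then remove the symmetry by passing to type classes, a device that Liu [17] uses for suprema of random processes. Assume $t<1$ and put $\beta=1-t$.

*Step 1: Symmetric laws.* Let $Q$ be uniform on a finite set on which a group of orthogonal maps acts transitively. Fix a point $y_0$ of this set, put $r=|y_0|$, and define
$$
\psi(v)=\ln\int e^{\langle y,v\rangle-r^2/2}\,dQ(y).
$$
This function is smooth, convex, Lipschitz, and invariant under the group. Hence $\psi(y+\sqrt t\,W)$ has the same law for every $y$ in the support. Expanding the square in (7) gives
$$
\Psi_t=r^2/2-\mathbb E\,\psi(y_0+\sqrt t\,W), \tag{11}
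$$
and the same formula holds at $t=1$.

The function $e^\psi$ is the density of $H+W$ with respect to the law of $W$. Therefore $\Phi(\alpha)=\alpha^{-1}\ln\mathbb E\,e^{\alpha\psi(W)}$ satisfies
$$
\Phi(1)=0,\qquad\Phi'(1)=\mathbb E\,\psi(y_0+W)=r^2/2-\Psi_1 .
$$
By Chen's theorem, $\Phi(1+\beta)\ge\beta\,\Phi'(1)$. Changing measure again,
$$
\ln\mathbb E\,e^{\beta\psi(y_0+W)}=\ln\mathbb E\,e^{(1+\beta)\psi(W)}\ge\beta(1+\beta)\,(r^2/2-\Psi_1). \tag{12}
$$

Next we bound the left side of (12) from above. Every point of the support has norm $r$, so
$$
\Delta\psi+|\nabla\psi|^2=e^{-\psi}\Delta e^{\psi}=r^2 .
$$
Let $V(s,v)=\mathbb E\,\psi(v+\sqrt{ts}\,W)$. Then $\partial_sV=\frac t2\Delta V$, and Jensen's inequality gives $\Delta V+|\nabla V|^2\le r^2$. For a standard Brownian motion $B_s$, define
$$
Z_s=\exp\big(\beta V(1-s,\,y_0+B_s)-\beta^2r^2s/2\big),\qquad0\le s\le1 .
$$
By Itô's formula, the drift of $Z_s$ is $Z_s$ times
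$$
\frac{\beta(1-t)}2\Delta V+\frac{\beta^2}2|\nabla V|^2-\frac{\beta^2r^2}2=\frac{\beta^2}2\big(\Delta V+|\nabla V|^2-r^2\big)\le0 .
$$
So $Z_s$ is a nonnegative local supermartingale, and $\mathbb E\,Z_1\le Z_0$. By (11), this says
$$
\ln\mathbb E\,e^{\beta\psi(y_0+W)}\le\beta\,(r^2/2-\Psi_t)+\beta^2r^2/2 . \tag{13}
$$
On combining (12) and (13), the terms in $r^2$ cancel. What remains is $\Psi_t\le(1+\beta)\Psi_1=(2-t)\Psi_1$.

*Step 2: Finite support and rational masses.* Let $Q$ have $s$ atoms, and choose $N$ so that every $NQ(\{y\})$ is an integer. Let $Q_N$ be uniform on the sequences in $(\mathbb R^n)^N$ whose empirical distribution is $Q$. Permutations of the $N$ blocks are orthogonal and act transitively on these sequences, so Step 1 applies to $Q_N$.

Under $Q^{\otimes N}$, this set of sequences has probability at least $(N+1)^{-s}$ [12, Theorem 11.1.4]. Hence $Q_N\le(N+1)^sQ^{\otimes N}$. Insert this bound in the integral in (7), which then factorizes over the blocks. Each block has law $Q$ under $Q_N$, so
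$$
\Psi_t(Q_N)\ge N\Psi_t(Q)-s\ln(N+1).
$$
The Gaussian channel acts independently on the blocks, so $\Psi_1(Q_N)\le N\Psi_1(Q)$. Apply Step 1, divide by $N$, and let $N\to\infty$.

*Step 3: Arbitrary laws.* Let $\hat Q$ be the empirical distribution of independent samples $H_1,\dots,H_N$ from $Q$. Step 2 applies to $\hat Q$. Mutual information is concave in the input law, so
$$
\mathbb E\,\Psi_t(\hat Q)\le(2-t)\,\mathbb E\,\Psi_1(\hat Q)\le(2-t)\,\Psi_1(Q).
$$
Let $\phi(y)$ be the integrand of (7) with $H=H_1$, so that $\phi(H_1)=1$. Exchangeability, followed by Jensen's inequality given $(H_1,W)$, yields
$$
\mathbb E\,\Psi_t(\hat Q)=-\mathbb E\ln\frac1N\sum_{i=1}^N\phi(H_i)\ge-\mathbb E\ln\Big(\frac1N+\int\phi\,dQ\Big).
$$
Since $\int\phi\,dQ\le e^{t|W|^2/2}$, the variable $\ln(1+\int\phi\,dQ)$ is integrable. By monotone convergence, the right side tends to $\Psi_t(Q)$ as $N\to\infty$. ∎
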